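# THE CRITICAL RATE FOR INVERSE APPROXIMATION BY NONLINEAR RECURRENT NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An inverse approximation theorem for recurrent neural networks (RNNs) says that a target which is well approximated by stable networks must have exponentially decaying memory. Such a theorem was obtained for tanh RNNs with a special class of Hurwitz recurrent matrices, and was conjectured for general ones. We disprove the conjecture with four neurons and prove inverse theorems that hold in its place. In our main result, the recurrent matrices are only required to have norm at most $B$ and eigenvalues with real part at most $-\beta$. If width-$m$ networks approximate a linear target with error $O(q^m)$, its memory decays exponentially whenever $q<\beta/B$ for hardtanh, or $q<(\beta/B)^{3/2}$ for tanh. For both activations this fails at $q=\beta/B$. The critical rate is therefore exactly $\beta/B$ for hardtanh, whereas it is $1$ for linear RNNs. We also obtain an exponential separation. Under the same eigenvalue constraint, nonlinear RNNs with bounded weights approximate a power-law memory to accuracy $\epsilon$ with width polylogarithmic in $1/\epsilon$, while linear RNNs need polynomial width.

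## 1 INTRODUCTION

RNNs have difficulty with long-term dependencies. Li et al. (2021; 2022) gave this observation an approximation-theoretic form for linear RNNs, which they called the *curse of memory*. One part of it is an inverse theorem, which deduces exponential memory decay from approximability by uniformly stable networks.

The paper *The effects of nonlinearity on approximation capacity of recurrent neural networks* (Anonymous, n.d.), cited below as [A], asks whether a nonlinear activation changes this picture. Its Theorem 4.3 is an inverse theorem for tanh RNNs whose recurrent matrix is a positive diagonal matrix times a negative-definite one. Its Remark 4.2 conjectures, on numerical evidence, that the diagonal factor can be replaced by any symmetric positive-definite matrix. This would cover all Hurwitz matrices.

We show that for general Hurwitz matrices the answer depends on the amplitude of the test inputs and on the speed of approximation. Our contributions are:

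1. Inverse theorems hold for general Hurwitz matrices.
   - With a uniform stability margin, pointwise convergence on one small step input per coordinate gives the optimal decay rate for all derivatives (Theorem 4.1).
   - With only a spectral gap, convergence faster than an explicit geometric rate forces exponential decay (Theorem 4.2).
2. Their hypotheses cannot be dropped.
   - The conjecture of [A], which uses unit steps, is false (Proposition 4.1).
   - The geometric rate is optimal for hardtanh, and optimal up to a factor $3/2$ in the exponent for tanh (Theorem 4.3).
3. Under a fixed spectral gap, nonlinearity reduces the width needed for a power-law memory from polynomial to polylogarithmic (Theorem 4.4).

**Organization.** Section 2 discusses earlier work. Section 3 fixes the setting and recalls the theorem of [A]. Section 4 states the results and explains their mechanisms. Appendix A contains the proofs.

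## 2 RELATED WORK

The closest successor of [A] is Wang et al. (2024). It proves exponential memory decay for general recurrent matrices and also allows nonlinear targets. It assumes bounded weights, stability of the approximation under weight perturbations of a fixed radius, and uniformly decaying memory of the perturbed networks. Its error norm is divided by the size of the input, so it controls arbitrarily small inputs. Wang & Li (2024) prove a related theorem for state-space models, and Song (2026) proves forecasting lower bounds for uniformly contractive recurrences. We treat linear targets. Our main theorem assumes neither perturbation stability, nor contraction, nor any decay of the networks' memory, and it uses the absolute error. To our knowledge, it is the first inverse theorem for nonlinear RNNs with a critical approximation rate.

Several ingredients come from other areas. It is known that the saturated system $\dot h=\mathrm{hardtanh}(Wh)$ need not be globally stable when $W$ is Hurwitz (Albertini et al., 2000; Hu & Lin, 2000). The first two neurons of our counterexample use this effect. The principle that transient growth shrinks a nonlinear basin of attraction is familiar from hydrodynamics (Trefethen et al., 1993). Resolvent bounds through Blaschke products, and the extremality of model operators, appear in Davies & Simon (2006) and Szehr & Zarouf (2017). Lemma A.2 and the choice of matrix in Lemma A.4 follow that method. Running tanh in its nearly linear range by rescaling is an idea of [A], which we combine with Richardson extrapolation. Approximation of power laws by short exponential sums is classical (Beylkin & Monzón, 2005).

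## 3 PROBLEM FORMULATION AND PRIOR RESULTS

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm.

**Targets and memory.** Inputs are bounded measurable maps $\mathbf x:\mathbb R\to\mathbb R^d$ that vanish for $t<0$, with $\|\mathbf x\|_{\mathcal X}=\sup_t|x_t|_\infty$. A *linear target* is
$$H_t(\mathbf x)=\int_0^\infty\rho(s)^\top x_{t-s}\,ds,\qquad \rho\in L^1([0,\infty);\mathbb R^d).$$
This is the form taken by linear, continuous, causal, regular and time-homogeneous functionals (Li et al., 2021). Let $\mathbf e_i=e_i\mathbf 1_{\{t\ge0\}}$ be the unit steps, and let $y_i(t)=H_t(\mathbf e_i)$ for $t\ge0$. We measure memory by
$$\mathcal M(t)=\int_t^\infty|\rho(s)|_1\,ds,\qquad \mathcal M^{\rm step}(t)=\max_i|y_i(\infty)-y_i(t)|.$$

**The continuous-time RNN.** An RNN of width $m$ is
$$\dot h_t=\sigma(z_t),\qquad z_t=Wh_t+Ux_t,\qquad h_0=0,\qquad \widetilde H_t(\mathbf x)=c^\top h_t,$$
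with $h_t\in\mathbb R^m$. Its *uniform error* is
$$E=\sup_t\sup_{\|\mathbf x\|_{\mathcal X}\le1}|H_t(\mathbf x)-\widetilde H_t(\mathbf x)|.$$
Its *step error* $E^{\rm step}\le E$ is the same supremum restricted to the inputs $a\mathbf e_i$ with $0\le a\le1$.

A Lipschitz activation has *order* $p>1$ if, for some $M\ge1$,
$$|\sigma(z)-z|\le M|z|^p\qquad(|z|\le1).$$
We put $p'=p/(p-1)$. Tanh has order $3$, and the activations of [A, Theorem 4.1] have order $2$. The function $\mathrm{hardtanh}(z)=\max(-1,\min(1,z))$ has every order.

**Definition 3.1.** *Let $\beta>0$.*

1. *$W$ has **gap** $\beta$ if all its eigenvalues have real part at most $-\beta$.*
2. *$W$ has **margin** $\beta$ if $W=SN$, where $S=S^\top\succeq s_1I$ and $N+N^\top\preceq-2s_2I$ for some $s_1,s_2>0$ with $s_1s_2\ge\beta$.*

Every Hurwitz matrix has a positive margin (Duan & Patton, 1998). Margin $\beta$ implies gap $\beta$ by Lemma A.1. The special Hurwitz matrices of [A] are those with diagonal $S$.

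**The prior inverse theorem.** Theorem 4.3 of [A] concerns tanh RNNs with uniformly bounded weights, a uniform margin and diagonal factors $S_m$. It assumes that the first $\alpha+1$ derivatives of the unit step responses converge uniformly to those of $y_i$. It concludes that these derivatives of $y_i$ decay exponentially, at a rate that involves an extra constant depending on the saturation level.

The margin condition in [A] is printed as a quotient of the two eigenvalue bounds. We use their product, which is invariant under $(S,N)\mapsto(\tau S,N/\tau)$.

## 4 MAIN RESULTS

We first assume a uniform margin, which is the setting of the conjecture (Section 4.1). We then assume only a gap and locate the critical rate (Section 4.2). Finally, we compare linear and nonlinear RNNs on a power-law target (Section 4.3).

### 4.1 Inverse approximation under a uniform margin

**Theorem 4.1 (Inverse theorem under a margin).** *Let $\beta,B>0$. There is $a_0=a_0(\beta,B)>0$ with the following property. Consider a sequence of tanh RNNs in which every $W_m$ has margin $\beta$ and $\|W_m\|,\|U_m\|,|c_m|\le B$. Suppose that for one amplitude $a\in(0,a_0]$,*
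$$\widetilde H^{(m)}_t(a\mathbf e_i)\to H_t(a\mathbf e_i)\qquad\text{for every }t\ge0.$$
*Then $y_i\in C^\infty[0,\infty)$, and $|y_i^{(k)}(t)|\le C_ke^{-\beta t}$ for all $k\ge1$. If the factors $S_m$ are diagonal, any amplitude $a>0$ is allowed.*

The diagonal case with $a=1$ strengthens the theorem of [A]. Pointwise convergence suffices, smoothness becomes a conclusion, and saturation does not affect the rate. The rate $\beta$ is attained by $W_m=-\beta I$ and $U_m=c_m=Bm^{-1/2}(1,\dots,1)^\top$.

For non-diagonal factors, the restriction on the amplitude is necessary.

**Proposition 4.1 (A counterexample with four neurons).** *Let*
$$W=\begin{pmatrix}2&-1&0&0\\12&-5&0&0\\3&0&-3&0\\4&0&-4&-4\end{pmatrix},\qquad U=\begin{pmatrix}1\\1\\0\\0\end{pmatrix},\qquad c=\begin{pmatrix}-1\\0\\1\\1\end{pmatrix}.$$
*Then $W=SN$ with $S$ symmetric positive definite and $N$ symmetric negative definite. The unit step response $y$ of this tanh RNN is smooth and satisfies $y'(t)\sim1/(24t^2)$.*

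The linear target with kernel $\rho=y'$ has exactly the same unit step response as this network. Adding idle neurons gives a sequence with increasing width, bounded weights, a uniform margin, and zero error in every derivative of that response. This disproves the conjecture in [A, Remark 4.2].

### 4.2 Inverse approximation under a spectral gap

From now on, fix $0<\beta<B$.

**Definition 4.1.** *A sequence of RNNs is **admissible** if its $m$-th member has width $m$, the matrix $W_m$ has gap $\beta$ and norm at most $B$, and*
$$\limsup_{m\to\infty}\,(\|U_m\|+|c_m|)^{1/m}\le1.$$

Thus the input and readout weights may be unbounded, and the margins may tend to zero. For $b>\beta$ and $0\le\gamma\le\beta$, define
$$r_b(\gamma)=\frac{b(\beta-\gamma)}{b^2-\beta\gamma}.$$
As a function of $\gamma$, this decreases from $\beta/b$ to $0$.

**Theorem 4.2 (Inverse theorem for general Hurwitz matrices).** *Let $\sigma$ have order $p$. Suppose that an admissible sequence approximates a linear target with*
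$$q:=\limsup_{m\to\infty}E_m^{1/m}<(\beta/B)^{p'}.$$
*Then $\mathcal M(t)=O(e^{-\gamma' t})$ for every $\gamma'<\gamma_*$, where*
$$\gamma_*=\sup_{0<\gamma<\beta}\gamma\Big(1-p'\,\frac{\log r_B(\gamma)}{\log q}\Big)>0,$$
*and $\gamma_*=\beta$ if $q=0$. The same holds with $E^{\rm step}_m,\mathcal M^{\rm step}$ in place of $E_m,\mathcal M$. One may take $p'=3/2$ for tanh and $p'=1$ for hardtanh.*

The hidden state can grow transiently by a factor of about $K=(B/\beta)^m$, and by no more. Inputs of size $K^{-p'}$ therefore keep the network in its basin of attraction, where it forgets exponentially fast. If the error is smaller still, these inputs reveal the memory of the target.

The next theorem shows that a geometric rate of this kind is needed.

**Theorem 4.3 (Sharpness).** *Let $\sigma$ be tanh or hardtanh, and let $d=1$.*

1. *There are a linear target with $\rho>0$ and an admissible sequence such that $E_m\le2(\beta/B)^m$ for all large $m$, while*
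$$e^{\gamma t}\mathcal M(t)=e^{\gamma t}\mathcal M^{\rm step}(t)\to\infty\qquad\text{for every }\gamma>0.$$
2. *For $0<\lambda<\beta$ and $r_B(\lambda)<q<1$, the kernel $\lambda e^{-\lambda t}$ has an admissible sequence with $E_m=O(q^m)$.*

*In both parts, all eigenvalues of $W_m$ equal $-\beta$ and $|U_m|\le1$. For hardtanh, $|c_m|$ is also bounded.*

Part 2 shows that the hypothesis of Theorem 4.2 is met by nonzero targets. It also shows that no $q>0$ guarantees every decay rate below $\beta$.

Define the *critical rate* $q_*(\sigma)$ as the supremum of those $q\le1$ for which $\limsup E_m^{1/m}<q$, along an admissible sequence, forces $\mathcal M$ to decay exponentially. Theorems 4.2 and 4.3, with Remark A.2 for the linear case, give
$$q_*(\mathrm{linear})=1,\qquad q_*(\mathrm{hardtanh})=\frac\beta B,\qquad \Big(\frac\beta B\Big)^{3/2}\le q_*(\tanh)\le\frac\beta B .$$

In the construction, a few slow neurons compute the target. They receive a single signal from the rest of the network, multiplied by a coefficient of size about $(\beta/B)^m$. In the linearized network this signal is amplified enough to move every eigenvalue to $-\beta$. In the actual network, saturation confines it to $[-1,1]$, and the slow neurons barely feel it.

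### 4.3 Approximation of power-law memory under a spectral gap

For $\omega>0$, let $\nu$ be the probability measure on $[0,\beta]$ with $\nu([0,\lambda])=(\lambda/\beta)^\omega$, and set
$$\rho_\omega(t)=\int_0^\beta\lambda e^{-\lambda t}\,d\nu(\lambda).$$
Its memory is $\mathcal M(t)=\int e^{-\lambda t}d\nu(\lambda)\sim\Gamma(1+\omega)(\beta t)^{-\omega}$.

**Theorem 4.4 (Exponential separation).** *For the target $\rho_\omega$ there is $c_0=c_0(\omega,\beta,B)>0$ such that the following hold for all large $m$.*

1. *Every linear RNN of width $m$ and gap $\beta$, with weights of any size, has $E\ge c_0m^{-\omega}$.*
2. *Some tanh RNN of width $m$ and gap $\beta$, with $\|W\|\le B$, $|U|\le1$ and $|c|\le128\beta$, has $E\le\exp(-c_0m^{1/7})$. For hardtanh the same holds with $m^{1/3}$ in place of $m^{1/7}$.*

**Remark 4.1.** The separation is between networks with the same gap. Without a gap, linear RNNs also reach polylogarithmic width through exponential sums. Our matrices are far from normal, and we do not claim stability under weight perturbations. Thus there is no conflict with Wang et al. (2024).

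## 5 CONCLUSION

The inverse theorem of [A] does not extend verbatim to general Hurwitz matrices. Under a uniform margin, it extends once the test amplitude is small. Under a spectral gap, it extends once the approximation beats a critical geometric rate. At slower rates, saturation lets a network keep memory that its eigenvalues do not show. We determined the critical rate exactly for hardtanh. For tanh, its position in $[(\beta/B)^{3/2},\beta/B]$ remains open.

## REFERENCES

F. Albertini, D. D'Alessandro, and A. D. B. Paice. Further conditions on the stability of continuous time systems with saturation. *IEEE Transactions on Circuits and Systems I*, 47, 2000.

Anonymous. The effects of nonlinearity on approximation capacity of recurrent neural networks. Manuscript under double-blind review, n.d. Cited as [A].

G. Beylkin and L. Monzón. On approximation of functions by exponential sums. *Applied and Computational Harmonic Analysis*, 19, 2005.

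E. B. Davies and B. Simon. Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle. *Journal of Approximation Theory*, 141, 2006.

G.-R. Duan and R. J. Patton. A note on Hurwitz stability of matrices. *Automatica*, 34(4):509–511, 1998.

T. Hu and Z. Lin. A complete stability analysis of planar linear systems under saturation. *IEEE Transactions on Circuits and Systems I*, 47, 2000.

Z. Li, J. Han, W. E, and Q. Li. On the curse of memory in recurrent neural networks: Approximation and optimization analysis. *ICLR*, 2021.

Z. Li, J. Han, W. E, and Q. Li. Approximation and optimization theory for linear continuous-time recurrent neural networks. *Journal of Machine Learning Research*, 23(42):1–85, 2022.

Y. Song. The cost of long memory: State, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.

O. Szehr and R. Zarouf. Maximum of the resolvent over matrices with given spectrum. *Journal of Functional Analysis*, 272, 2017.

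L. N. Trefethen, A. E. Trefethen, S. C. Reddy, and T. A. Driscoll. Hydrodynamic stability without eigenvalues. *Science*, 261, 1993.

S. Wang and Q. Li. StableSSM: Alleviating the curse of memory in state-space models through stable reparameterization. *ICML*, 2024.

S. Wang, Z. Li, and Q. Li. Inverse approximation theory for nonlinear recurrent neural networks. *ICLR*, 2024.

## A THEORETICAL RESULTS AND PROOFS

### A.1 Proofs of preliminary propositions and lemmas

**Lemma A.1.** *If $W$ has margin $\beta$ and $\|W\|\le B$, then $\|e^{tW}\|\le\sqrt{B/\beta}\,e^{-\beta t}$ for $t\ge0$.*

*Proof.* Since $|Nv|\ge s_2|v|$, we have $\|S\|=\|WN^{-1}\|\le B/s_2$. Hence $V=v^\top S^{-1}v$ satisfies $s_2|v|^2/B\le V\le|v|^2/s_1$. Along $\dot v=Wv$,
$$\dot V=2v^\top Nv\le-2s_2|v|^2\le-2\beta V .$$
Integrating gives the claim. □

**Lemma A.2.** *Let $0<\gamma<\beta<B$ and $0<\vartheta<r_B(\gamma)$. There is $C$, independent of $m$, such that every $m\times m$ matrix with gap $\beta$ and norm at most $B$ satisfies*
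$$\|e^{tW}\|\le C\vartheta^{-m}e^{-\gamma t}\qquad(t\ge0).$$

*Proof.* Choose $B<b_1<b$ with $r_b(\gamma)\ge\vartheta$. Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $A=W/b$, and put
$$\Theta(\zeta)=\prod_j\frac{\zeta-\mu_j}{1-\bar\mu_j\zeta}.$$
By the Cayley–Hamilton theorem, $\Theta(A)=0$.

Fix $\zeta_0$ with $\operatorname{Re}\zeta_0=-\gamma/b$ and $|\zeta_0|\le b_1/b$. The modulus $\varphi_j$ of the $j$-th factor of $\Theta(\zeta_0)$ satisfies
$$\frac{\varphi_j^2}{1-\varphi_j^2}=\frac{|\zeta_0-\mu_j|^2}{(1-|\zeta_0|^2)(1-|\mu_j|^2)}\ge\frac{(\beta-\gamma)^2/b^2}{(1-\gamma^2/b^2)(1-\beta^2/b^2)}=\frac{r_b(\gamma)^2}{1-r_b(\gamma)^2}.$$
Hence $|\Theta(\zeta_0)|\ge\vartheta^m$.

The function $f(\zeta)=(1-\Theta(\zeta)/\Theta(\zeta_0))/(\zeta_0-\zeta)$ is holomorphic near the closed unit disc, and $f(A)=(\zeta_0-A)^{-1}$. Von Neumann's inequality states that $\|f(A)\|\le\max_{|\zeta|=1}|f(\zeta)|$ when $\|A\|\le1$. It gives
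$$\|(\zeta_0-A)^{-1}\|\le\frac{2\vartheta^{-m}}{1-b_1/b}.$$
Also, $\|(s-W)^{-1}\|\le1/(b_1-B)$ for $|s|=b_1$. Insert these two bounds into Cauchy's formula for $e^{tW}$ on the boundary of $\{|s|\le b_1,\ \operatorname{Re}s\le-\gamma\}$. □

**Lemma A.3.** *Let $\sigma$ have order $p$. Suppose that $\|W\|\le B$ and $\|e^{tW}\|\le Ke^{-\gamma t}$ for $t\ge0$, with $0<\gamma\le B$. Let $u>0$ satisfy $|Ux|\le u|x|_\infty$ for all $x$. Put*
$$\eta=\Big(\frac{\gamma}{4p'MBK}\Big)^{1/(p-1)},\qquad\delta=\frac{\gamma\eta}{4BKu}.$$
*If $\|\mathbf x\|_{\mathcal X}\le\delta$ and $\mathbf x$ is constant on $[T,\infty)$ for some $T\ge0$, then $|z_t|\le\eta e^{-\gamma(t-T)}$ for $t\ge T$.*

*Proof.* Note that $K\ge1$, so $\eta\le1$. Let $\phi(t)=\min(1,e^{-\gamma(t-T)})$. Variation of constants gives $z=z^{\rm lin}+e$, where
$$z^{\rm lin}_t=Ux_t+\int_0^tWe^{(t-s)W}Ux_s\,ds,\qquad e_t=\int_0^tWe^{(t-s)W}(\sigma(z_s)-z_s)\,ds .$$
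For $t\ge T$, the first expression equals
$$e^{(t-T)W}Ux_T+\int_0^TWe^{(t-s)W}Ux_s\,ds.$$
Thus $|z^{\rm lin}_t|\le\delta uK(1+B/\gamma)\phi(t)\le\eta\phi(t)/2$ for all $t\ge0$.

As long as $|e|\le\eta\phi/2$, we have $|z|\le\eta\phi\le1$ and $|\sigma(z)-z|\le M\eta^p\phi^p$. Splitting the integral at $T$ gives
$$\int_0^te^{-\gamma(t-s)}\phi(s)^p\,ds\le\frac{p'}{\gamma}\phi(t).$$
It follows that $|e_t|\le BKM\eta^pp'\phi(t)/\gamma=\eta\phi(t)/4$. Since $e$ is continuous and $e_0=0$, the bound $|e|\le\eta\phi/2$ never fails. □

**Proposition A.1.** *Under the assumptions of Lemma A.3 with $u\ge1$, every linear target satisfies*
$$\mathcal M(t)\le Cu\big(K^{p'}E+K|c|e^{-\gamma t}\big),\qquad C=C(p,M,B,\gamma).\tag{1}$$
*The same holds for $\mathcal M^{\rm step}$ and $E^{\rm step}$.*

*Proof.* Let $\|\mathbf x\|_{\mathcal X}\le1$, with $\mathbf x$ constant on $[T,\infty)$. Feed $\delta\mathbf x$ to the network, noting that $\delta\le1$. By Lemma A.3, $|\dot h_s|\le2\eta e^{-\gamma(s-T)}$ for $s\ge T$. Since $H$ is linear, for $t'\ge T+t$ we get
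$$|H_{t'}(\mathbf x)-H_{T+t}(\mathbf x)|\le\frac{2E}{\delta}+\frac{2|c|\eta}{\gamma\delta}e^{-\gamma t}.$$
The right side has the form (1).

For the step version, take $\mathbf x=\mathbf e_i$ and $T=0$, so that only $E^{\rm step}$ is used, and let $t'\to\infty$.

For the uniform version, take $x_s=\operatorname{sign}\rho(T+t-s)$ on $[0,T)$ and $x_s=0$ elsewhere. Then $H_{T+t}(\mathbf x)=\int_t^{t+T}|\rho|_1$ and $H_{t'}(\mathbf x)\to0$ as $t'\to\infty$. Finally, let $T\to\infty$. □

### A.2 Proof of Theorem 4.1

We omit the index $m$; no constant below depends on it. Under the input $a\mathbf e_i$, with $v=\tanh z$,
$$\dot z=Wv,\qquad z_0=aUe_i .$$
By Lemma A.1, Lemma A.3 applies with $K=\sqrt{B/\beta}$, $\gamma=\beta$, $p=3$ and $M=1$. Let $\delta\le1$ be its constant for $u=1$.

Any solution of $\dot z=W\tanh z$ with $|z_0|\le\delta$ is the response to a step of height $\delta$ through the input vector $z_0/\delta$. It therefore satisfies $|z_t|\le e^{-\beta t}$. With $a_0=\delta/B$, this proves
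$$|v_t|\le Ce^{-\beta t}\tag{2}$$
for $a\le a_0$.

Now let $S$ be diagonal and $a$ arbitrary. We use the Lyapunov function of [A], which in the variable $z$ reads $V=\sum_jS_{jj}^{-1}\log\cosh z_j$. It satisfies $\dot V=v^\top Nv\le-s_2|v|^2$ and $V(z_0)\le a^2B^2/(2s_1)$. Hence
$$\int_0^\infty|v_t|^2dt\le\frac{a^2B^2}{2\beta}.$$
So $|v_{t_0}|\le\delta/2$ at some time $t_0\le2a^2B^2/(\beta\delta^2)$, and then $|z_{t_0}|\le\delta$. Before $t_0$ we have $|z_t|\le aBe^{Bt}$, and after $t_0$ the preceding paragraph applies. Thus (2) holds in this case too.

Write $\circ$ for the entrywise product. Then $\dot v=Wv-v\circ v\circ Wv$ and $|f\circ g|\le|f||g|$. Induction with Leibniz's rule and (2) gives $|v^{(k)}_t|\le C_ke^{-\beta t}$ for all $k$.

The output vanishes at $t=0$, and its $k$-th derivative is $c^\top v^{(k-1)}$. By the Arzelà–Ascoli theorem, the pointwise convergence to $ay_i$ is locally uniform together with all derivatives. The bounds therefore pass to the limit. □

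### A.3 Proof of Proposition 4.1

The eigenvalues of $W$ are $-1,-2,-3,-4$. Hence $W=Q\Lambda Q^{-1}$ with $Q$ real and $\Lambda$ negative diagonal. Take $S=QQ^\top$ and $N=Q^{-\top}\Lambda Q^{-1}$.

Under the unit step, $\dot z=Wv$ with $v=\tanh z$ and $z(0)=(1,1,0,0)^\top$. In this proof, subscripts denote coordinates.

*Neurons 1 and 2.* When $z_1\ge1$ we have $v_1>3/4$, so $\dot z_1=2v_1-v_2\in[1/2,3]$. Therefore $z_1\ge1+t/2$ for all $t$. This gives $0<1-v_1\le e^{-t}$ and $\dot v_1=O(e^{-t})$.

*Neuron 3.* Put $g=v_1-v_3$, so that $\dot z_3=3g$. Since $v_1>0$, we have $z_3\ge0$. The function $P=e^{2z_3}\ge1$ satisfies
$$g=\frac2{P+1}-(1-v_1),\qquad \dot P=\frac{12P}{P+1}-6P(1-v_1).$$
Thus $P\le1+12t$, and so $\dot P\ge6-o(1)$. Consequently $P\to\infty$, $\dot P\to12$ and $P\sim12t$. It follows that $g\to0$ and
$$\dot g=-\frac{2\dot P}{(P+1)^2}+\dot v_1\sim-\frac1{6t^2}.$$

*Neuron 4.* We have $\dot z_4=4(g-\tanh z_4)$ and $g\to0$, so $z_4\to0$. The function $\rho=y'=v_4-g$ satisfies $\dot\rho=-4(1-v_4^2)\rho-\dot g$. Hence $w=t^2\rho$ solves
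$$\dot w=-(4+o(1))w+\tfrac16+o(1),$$
and $w\to1/24$. □

**Remark A.1.** One may also require $y$, extended by zero, to lie in $C^{\alpha+1}(\mathbb R)$. Append the neuron $\dot h_5=\tanh(5(y-h_5))$ and read out $h_5$. Then $v_5(0)=0$ and $\dot v_5=5(1-v_5^2)(y'-v_5)$. As above, $v_5\sim1/(24t^2)$, and one more derivative of the output vanishes at $0$. Repeat with the coefficients $6,7,\dots$, which keeps the eigenvalues distinct and negative.

### A.4 Proof of Theorem 4.2

Since $r_B(0)=\beta/B$, the hypothesis on $q$ gives $\gamma_*>0$. Let $0<\gamma'<\gamma_*$. Choose $\gamma\in(0,\beta)$, $\vartheta\in(0,r_B(\gamma))$ and $q_1\in(q,1)$ with
$$\gamma\Big(1-p'\frac{\log\vartheta}{\log q_1}\Big)>\gamma' .\tag{3}$$
In particular, $q_1\vartheta^{-p'}<1$.

Apply Lemma A.2 with a number strictly between $\vartheta$ and $r_B(\gamma)$. Then apply Proposition A.1 with $u=\max(1,\sqrt d\,\|U_m\|)$. The strict inequality absorbs the subexponential factors $u$ and $|c_m|$. For all large $m$ and all $t\ge0$,
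$$\mathcal M(t)\le C\vartheta^{-p'm}\big(q_1^m+e^{-\gamma t}\big).$$
For large $t$, take $m=\lceil\gamma t/\log(1/q_1)\rceil$. Then $e^{-\gamma t}\le q_1^{m-1}$, and (3) gives
$$\mathcal M(t)\le C'(q_1\vartheta^{-p'})^m\le C'e^{-\gamma't}.$$
The step version is identical. For hardtanh, take $p$ so large that the strict inequality (3), assumed with $p'=1$, still holds. □

**Remark A.2.** A linear RNN has kernel $\tilde\rho(t)^\top=c^\top e^{tW}U$, and $E=\int_0^\infty|\rho-\tilde\rho|_1$. Along an admissible sequence, Lemma A.2 gives $\mathcal M(t)\le E_m+C\vartheta^{-m}e^{-\gamma t}$. Taking $m=\lceil\gamma t/(2\log(1/\vartheta))\rceil$ shows that every geometric rate $q<1$ forces exponential decay.

### A.5 Approximation of exponential sums

In this section $d=1$, $\sigma$ is tanh or hardtanh, and $\beta<B_1<B$. Fix distinct rates $\lambda_1,\dots,\lambda_J\in(0,\beta]$, and put
$$\lambda_*=\min_j\lambda_j,\qquad\vartheta=r_{B_1}(\lambda_*)\le\beta/B_1 .$$
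The first lemma places these rates inside a matrix whose only eigenvalue is $-\beta$.

**Lemma A.4.** *There are $n_0\ge J$ and $C_0$ with the following property. Let $n\ge n_0$ and $0<\kappa\le1$, and suppose that $\varepsilon:=B_1\beta\vartheta^n/(\kappa^2\lambda_*)$ satisfies $\sqrt J\varepsilon\le\kappa$. Then some real $(n+1)\times(n+1)$ matrix $W_0$, with rows $w_1^\top,\dots,w_{n+1}^\top$, satisfies:*

1. *its only eigenvalue is $-\beta$;*
2. *$w_j=-\lambda_je_j+\varepsilon_jw_{n+1}$ with $0\le\varepsilon_j\le\varepsilon$, for $j\le J$;*
3. *$\|W_0\|\le B_1+C_0\kappa$ and $|w_{n+1}+\beta e_{n+1}|\le C_0\kappa$.*

*If $J=1$, then $n_0$ and $C_0$ do not depend on $\lambda_1$.*

*Proof.* Let $r=\beta/B_1$ and $\Theta(\zeta)=\big((\zeta+r)/(1+r\zeta)\big)^n$. Consider the $n$-dimensional space
$$\mathcal K=\{P(\zeta)/(1+r\zeta)^n:\ P\text{ a real polynomial},\ \deg P<n\},$$
with the $\ell^2$ inner product of Taylor coefficients.

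The backward shift $\mathsf Df=(f-f(0))/\zeta$ is a contraction that maps $\mathcal K$ into itself. An eigenvector with eigenvalue $\mu\in\mathbb C$ is a multiple of $1/(1-\mu\zeta)$. This function lies in the complexification of $\mathcal K$ only if $\mu=-r$. Hence $A=B_1(\mathsf D|_{\mathcal K})^*$ has norm at most $B_1$, and its only eigenvalue is $-\beta$.

Put $\mu_j=-\lambda_j/B_1$ and $\theta_j=\Theta(\mu_j)=r_{B_1}(\lambda_j)^n\in[0,\vartheta^n]$. Define
$$g=\mathsf D\Theta,\qquad k_j=\frac{1-\theta_j\Theta}{1-\mu_j\zeta}.$$
Then $g\in\mathcal K$, and $\|g\|\le1$ because $|\Theta|=1$ on the unit circle. Also $k_j\in\mathcal K$, since $(1+r\zeta)^n-\theta_j(\zeta+r)^n$ vanishes at $1/\mu_j$. Direct computation gives $\mathsf Dk_j=\mu_jk_j-\theta_jg$, so
$$\langle k_j,Af\rangle=-\lambda_j\langle k_j,f\rangle-B_1\theta_j\langle g,f\rangle\qquad(f\in\mathcal K).\tag{4}$$

As $n\to\infty$, the $k_j$ converge in norm to the linearly independent functions $1/(1-\mu_j\zeta)$. For $n\ge n_0$, their Gram matrix is therefore at least $\chi^2I$ for some $\chi>0$. If $J=1$, then $\|k_1\|\ge k_1(0)\ge1-r^2$, so we may take $n_0=1$ and $\chi=1-r^2$.

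On $\mathcal K\oplus\mathbb R$, consider the triangular system
$$\dot f=Af,\qquad\dot\upsilon=Z:=\kappa\langle g,f\rangle-\beta\upsilon .$$
Its only eigenvalue is $-\beta$. Let $\Pi$ be the orthogonal projection onto $\{k_1,\dots,k_J\}^\perp$. Use the coordinates $(\xi,\Pi f,\upsilon)$, where $\Pi f$ is written in an orthonormal basis and
$$\xi_j=\kappa^{-1}\langle k_j,f\rangle+d_j\upsilon,\qquad d_j=\frac{B_1\beta\theta_j}{\kappa^2\lambda_j}\le\varepsilon .$$
Let $W_0$ be the matrix of the system in these coordinates. Property 1 holds by similarity.

Substituting $\langle g,f\rangle=(Z+\beta\upsilon)/\kappa$ into (4) gives
$$\dot\xi_j=-\lambda_j\xi_j+\varepsilon_jZ,\qquad\varepsilon_j=d_j(1-\lambda_j/\beta).$$
This is property 2.

For property 3, take a coordinate vector of norm one, and let $f''=f-\Pi f$. Then
$$\|f''\|\le\frac\kappa\chi\,\big|(\xi_j-d_j\upsilon)_j\big|\le\frac{2\kappa}\chi .$$
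In particular, $\|f\|$ and $|Z|$ are bounded in terms of $\chi$ and $\beta$. The image of the vector under $W_0$ is
$$\big((-\lambda_j\xi_j)_j,\ \Pi A\Pi f,\ -\beta\upsilon\big)+\big((\varepsilon_jZ)_j,\ \Pi Af'',\ \kappa\langle g,f\rangle\big).$$
The first term has norm at most $B_1$. The second has norm at most $C_0\kappa$, with $C_0=C_0(\chi,B_1)$. This proves both bounds. □

The second lemma builds an almost linear neuron from tanh neurons, with almost no increase in norm. We write $(\mathsf E_\lambda w)_t=\int_0^te^{-\lambda(t-s)}w_s\,ds$.

**Lemma A.5.** *For $\eta>0$ and $k\ge1$ there are $L\le C_\eta k^5$ and $a,b\in\mathbb R^L$ with $|a|=1$, $b^\top a=1$ and $|b-a|\le\eta$, such that the following holds. If $\dot g=\sigma(aw-\beta g)$, $g_0=0$, and the scalar signal $w$ satisfies $|w|\le\tau\le1/16$ on $[0,t]$, then*
$$|b^\top g_t-(\mathsf E_\beta w)_t|\le\Omega/\beta,\qquad\Omega=(8\tau)^{2k+1}.$$
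*For hardtanh one may take $L=1$ and $\Omega=0$.*

*Proof.* For hardtanh take $a=b=1$. The preactivation stays in $[-2\tau,2\tau]$, where $\sigma$ is the identity. Now let $\sigma=\tanh$.

*The weights.* Fix $R\ge2$. Put $s_1=1$ and $s_j=Rj^2$ for $2\le j\le k$. Let $\mu_j=\prod_{i\ne j}s_i^2/(s_i^2-s_j^2)$. By Lagrange interpolation,
$$\sum_j\mu_j=1,\qquad\sum_j\mu_js_j^{2l}=0\quad(1\le l<k).\tag{5}$$
For $j\ge2$,
$$|\mu_j|\le R^{-2}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}\prod_{i\ne j}\frac{i^2}{i^2+j^2}\le R^{-2}\,\frac{2(k!)^2}{(k-j)!\,(k+j)!}\,2^{1-j}\le R^{-2}2^{2-j}.$$
Together with $\sum_j\mu_j=1$, this gives $|\mu|_1\le1+4R^{-2}\le2$.

Set $Q=R^4k^5$, $L_j=\lceil Q|\mu_j|/s_j^2\rceil$ and $\Sigma=\sum_jL_js_j^2$. Then $\Sigma\le Q(|\mu|_1+R^{-2})$. For each $j$, use $L_j$ neurons with entries
$$a_j=s_j/\sqrt\Sigma,\qquad b_j=\mu_j/(L_ja_j).$$
Then $L\le k+2Q$, $|a|=1$ and $b^\top a=1$. Moreover,
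$$|b|^2=\Sigma\sum_j\frac{\mu_j^2}{L_js_j^2}\le\frac{\Sigma|\mu|_1}Q\le(1+5R^{-2})^2 .$$
Since $|b-a|^2=|b|^2-1$, a large $R=R(\eta)$ gives $|b-a|\le\eta$.

*The error.* For complex $|\zeta|\le1/8$, consider the scalar equation $\dot\psi=\tanh(\zeta w/\tau-\beta\psi)$ with $\psi_0=0$. Recall that $|\tanh z-z|\le|z|^3$ for complex $|z|\le1$. As long as $|\beta\psi|\le1/4$, variation of constants gives $|\beta\psi|\le1/8+(3/8)^3<1/4$. The bound thus persists on $[0,t]$.

Hence $F(\zeta)=\beta\psi_t$ is holomorphic, odd and bounded by $1/4$. We can write
$$F(\zeta)=\sum_{l\ge0}F_l\zeta^{2l+1},\qquad|F_l|\le8^{2l+1}/4,\qquad\tau F_0=\beta(\mathsf E_\beta w)_t .$$
Now
$$\beta\,b^\top g_t=\sum_j\frac{\mu_j}{a_j}F(a_j\tau)=\sum_lF_l\tau^{2l+1}\sum_j\mu_ja_j^{2l}.$$
By (5), the term $l=0$ equals $\tau F_0$ and the terms $1\le l<k$ vanish. The remaining terms total at most $\frac12\sum_{l\ge k}(8\tau)^{2l+1}\le\Omega$. □

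**Proposition A.2.** *Take $L$ and $\Omega$ from Lemma A.5, with $\eta=(B-B_1)/(4B)$, any $k\ge1$ and any $0<\tau\le1/16$. Put*
$$m=n+1+J(L-1),\qquad\Delta=\frac{4\beta}{\lambda_*\tau}\Big(\frac{B^2m^4}{\lambda_*}\vartheta^n+\Omega\Big).$$
*Suppose that $n\ge n_1$ and $\Delta\le1$. For every $\alpha\in\mathbb R^J$ with $|\alpha|\le1$, there is an RNN of width $m$ that approximates the kernel $\sum_j\alpha_j^2\lambda_je^{-\lambda_jt}$ with*
$$E\le J\Delta,\qquad\operatorname{spec}W=\{-\beta\},\qquad\|W\|\le B,\qquad|U|\le|\alpha|,\qquad|c|\le8\beta|\alpha|/\tau .$$
*The threshold $n_1$ depends only on $\beta,B_1,B$ and the $\lambda_j$. If $J=1$, it does not depend on $\lambda_1$.*

*Proof.* Apply Lemma A.4 with $\kappa=1/m$. Its hypothesis holds because $\Delta\le1$ implies $\varepsilon\le m^{-2}$. We also have
$$\varepsilon+\Omega\le\frac{\lambda_*\tau\Delta}{4\beta}.\tag{6}$$
Choose $n_1\ge n_0$ so that $C_0/m\le(B-B_1)/2$ and $2C_0/\sqrt m\le\beta/2$ whenever $m\ge n_1$.

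*The network.* Define the $m\times(n+1)$ block-diagonal matrices
$$X=\operatorname{diag}(a,\dots,a,I),\qquad Y=\operatorname{diag}(b,\dots,b,I),$$
with $J$ copies of the columns $a$ and $b$. Then $X^\top X=Y^\top X=I$ and $\|Y-X\|\le\eta$. Set
$$W=-\beta I+X(W_0+\beta I)Y^\top,\qquad U=\sum_{j\le J}\frac{\lambda_j\tau\alpha_j}{4\beta}Xe_j,\qquad c=\sum_{j\le J}\frac{4\beta\alpha_j}\tau Ye_j .$$
The bounds on $U$ and $c$ are immediate. The matrix $W+\beta I$ is nilpotent, because $W_0+\beta I$ is nilpotent and $Y^\top X=I$. Finally,
$$\|W\|\le\|XW_0X^\top-\beta(I-XX^\top)\|+\eta\|W_0+\beta I\|\le\frac{B_1+B}2+2B\eta=B .$$

*The feedback signal is bounded.* Let $\|\mathbf x\|_{\mathcal X}\le1$. The last entry of $U$ is zero, so the last preactivation is $Z=(Wh)_m=w_{n+1}^\top Y^\top h$. The last row of $W$ differs from $-\beta e_m^\top$ by the transpose of $Y(w_{n+1}+\beta e_{n+1})$. This vector has $\ell^1$ norm at most $2C_0/\sqrt m\le\beta/2$. Since $|\dot h|_\infty\le1$,
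$$|\dot Z+\beta\sigma(Z)|\le\beta/2 .$$
As $Z_0=0$ and $\sigma(1)>1/2$, we conclude that $|Z_t|\le1$ for all $t$.

*The slow neurons.* Let $g$ be the $j$-th block of $h$, where $j\le J$, and put $\xi=b^\top g$. By property 2 of Lemma A.4, $\dot g=\sigma(aw-\beta g)$ with
$$w=(\beta-\lambda_j)\xi+f,\qquad f=\frac{\lambda_j\tau\alpha_j}{4\beta}x+\varepsilon_jZ .$$
By (6), $|f|\le\tau/2$.

As long as $(\beta-\lambda_j)|\xi|\le\tau/2$, we have $|w|\le\tau$. Lemma A.5 then bounds $e=\xi-\mathsf E_\beta w$ by $\Omega/\beta$. The function $\psi=\mathsf E_\beta w$ solves
$$\dot\psi=-\lambda_j\psi+(\beta-\lambda_j)e+f,$$
so $|\xi-\mathsf E_{\lambda_j}f|\le\Omega/\lambda_j$. Using $|Z|\le1$ and (6), we obtain
$$\Big|\xi-\frac{\tau\alpha_j}{4\beta}\lambda_j\mathsf E_{\lambda_j}x\Big|\le\frac{\varepsilon+\Omega}{\lambda_j}\le\frac{\tau\Delta}{4\beta}.\tag{7}$$
In particular $|\xi|\le\tau/(2\beta)$, so $(\beta-\lambda_j)|\xi|<\tau/2$. By continuity, (7) holds for all time. Multiplying (7) by $4\beta|\alpha_j|/\tau$ and summing over $j$ gives $E\le J\Delta$. □

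### A.6 Proof of Theorem 4.3

We begin with a consequence of Proposition A.2.

**Claim.** *Fix $\lambda_1,\dots,\lambda_J$, a number $q\in(r_B(\lambda_*),1)$, and $\iota>0$. For all $m$ beyond a threshold independent of $\alpha$, there is a network as in Proposition A.2 with $E\le q^m$ and $|c|\le128\beta e^{\iota m}$. For hardtanh one may take $\iota=0$.*

To prove it, choose $B_1$ so close to $B$ that $\vartheta<q$. Decrease $\iota$ until $e^\iota\vartheta<q$. For tanh, fix $k$ with $e^{-2k\iota}<q$. Take $\tau=e^{-\iota m}/16$ and $n=m-1-J(L-1)$. Then
$$\Delta=O\big(m^4(e^\iota\vartheta)^m+e^{-2k\iota m}\big)=o(q^m).$$
For hardtanh the second term is absent, so $\iota=0$ is allowed. This proves the claim.

Part 2 follows by taking $J=1$ and $\alpha=1$. For tanh, let $\iota$ tend to zero slowly enough as $m\to\infty$.

For part 1, let $r=\beta/B$ and $\lambda_j=2^{-j}\beta$. Since $r_B(\lambda_J)<r$, the claim applies to $\lambda_1,\dots,\lambda_J$ with $q=r$. Use $\iota=1/J$ for tanh and $\iota=0$ for hardtanh. Let $m_J$ be the resulting thresholds, chosen strictly increasing. They do not depend on $\alpha$, so we may now define
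$$\alpha_j^2=2^{-j}r^{m_j},\qquad\rho(t)=\sum_{j\ge1}\alpha_j^2\lambda_je^{-\lambda_jt}.$$

For $m_J\le m<m_{J+1}$, use the network for the first $J$ terms. The sequence is admissible, and
$$E_m\le r^m+\sum_{j>J}\alpha_j^2\le r^m+r^{m_{J+1}}\le2r^m .$$
On the other hand, $\mathcal M(t)=\mathcal M^{\rm step}(t)\ge\alpha_j^2e^{-\lambda_jt}$ for every $j$, and $\lambda_j\to0$. □

### A.7 Proof of Theorem 4.4

**Lower bound for linear RNNs.** Let $\tilde\rho(t)=c^\top e^{tW}U$, so that $E=\|\rho_\omega-\tilde\rho\|_{L^1}$. We may assume $E\le1$. The Laplace transform $F$ of $\tilde\rho$ then satisfies $|F|\le2$ on the imaginary axis.

Let $\mu_1,\dots,\mu_m$ be the eigenvalues of $W$. The function
$$F(s)\prod_j\frac{s-\mu_j}{s+\bar\mu_j}$$
is holomorphic in the left half-plane and vanishes at infinity. By the maximum principle it is bounded by $2$ there. On $\operatorname{Re}s=-\beta/2$, each factor of the product has modulus at least $1/3$. Thus $|F|\le2\cdot3^m$ on this line.

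The function $G(t)=\int_t^\infty\tilde\rho$ has Laplace transform $(F(0)-F(s))/s$. Plancherel's theorem on the same line gives
$$\int_0^\infty e^{\beta t}G(t)^2\,dt\le\frac{16\cdot9^m}\beta .$$
Hence $|G(t)|\le4\beta^{-1/2}(3e^{-2})^m$ at some $t\in[4m/\beta,\,4m/\beta+1]$. For large $m$, this yields
$$E\ge\mathcal M(t)-|G(t)|\ge c_0m^{-\omega}.$$

**Upper bound for nonlinear RNNs.** Let $\ell$ be a large integer, and put $I=\lceil\ell/\omega\rceil$. Discarding the rates below $2^{-I}\beta$ changes $\rho_\omega$ by at most $2^{-\ell}$ in $L^1$.

On each of the $I$ remaining dyadic intervals, replace $\nu$ by its $\ell$-point Gauss rule. This rule has nodes in the interval and positive weights, and it is exact for polynomials of degree below $2\ell$.

An interval with midpoint $\lambda_0$ has half-length $\lambda_0/3$. The $L^1$-valued map $\lambda\mapsto\lambda e^{-\lambda\,\cdot}$ is holomorphic for $\operatorname{Re}\lambda>0$. Its norm $|\lambda|/\operatorname{Re}\lambda$ is at most $5$ on the disc $|\lambda-\lambda_0|\le2\lambda_0/3$. By Cauchy's estimates, its Taylor polynomial of degree $2\ell-1$ has error at most $10\cdot4^{-\ell}$ on the interval. We obtain $I\ell$ rates $\lambda_j\in[2^{-I}\beta,\beta]$ and weights with $\sum_j\alpha_j^2\le1$ such that
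$$\Big\|\rho_\omega-\sum_j\alpha_j^2\lambda_je^{-\lambda_j\cdot}\Big\|_{L^1}\le2^{-\ell}+20\cdot4^{-\ell}.$$

Apply Proposition A.2 to each term separately, with
$$J=1,\qquad B_1=\frac{\beta+B}2,\qquad\tau=\frac1{16},\qquad k=n=A\ell .$$
Each network has width $O(\ell^5)$ for tanh and $O(\ell)$ for hardtanh. If the integer $A=A(\omega,\beta,B)$ is large enough, then for all large $\ell$,
$$\Delta\le C4^I\big((A\ell)^{20}(\beta/B_1)^{A\ell}+4^{-A\ell}\big)\le\frac{2^{-\ell}}{I\ell}.$$

The direct sum of these networks has spectrum $\{-\beta\}$ and satisfies $\|W\|\le B$, $|U|\le1$ and $|c|\le128\beta$. Its error is $O(2^{-\ell})$. Its width is $O(\ell^7)$ for tanh and $O(\ell^3)$ for hardtanh. Given $m$, choose $\ell$ as large as this width bound allows, and add idle neurons with recurrent weight $-\beta$. □
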